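\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathrsfs}

\newcommand{\bA}{\mathscr{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bL}{\mathcal{L}}
\newcommand{\dL}{\mathscr{L}}
\newcommand{\bM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[On optimal band policies]{On optimal band policies for reflected Brownian motion: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Brownian motion with drift is reflected at the origin and may be pushed downwards, for a discounted marginal yield of $(1-1/x)^+$ in state $x$. A theorem of Jonsson states that, for some parameter values, the optimal action region consists of two disjoint intervals and the value function fails to be twice differentiable at one endpoint. The original argument rests on numerical solutions and graphs. We give a short proof that can be checked by hand. It uses the intermediate value theorem once to choose the parameters and once to locate the gap between the intervals. Its only numerical input is $5/2<e<3$.
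\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the controlled process
\begin{equation}\label{eq:X}
X_t=x+\mu t+\sigma W_t-\xi_t+\dL_t,\qquad t\ge0.
\end{equation}
Here $W$ is a standard Brownian motion, the non-decreasing process $\xi$ is chosen by a controller, and $\dL$ reflects $X$ at $0$. One may think of $X$ as the level of a reservoir and of $\xi$ as the amount pumped from it. A unit pumped at level $x$ earns
\begin{equation}\label{eq:eta}
\eta(x)=(1-1/x)^+,\qquad \eta(0)=0,
\end{equation}
and earnings are discounted at rate $r>0$.

The natural guess is that one should pump whatever exceeds a fixed threshold. Following a conjecture of Liu et al.\ \cite{LLS03}, Jonsson \cite{Jon23} found parameters for which three thresholds $b<\theta<\lambda$ are needed. The controller keeps $X$ below $\lambda$ for as long as it stays above $\theta$, and keeps it below $b$ ever after.

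The argument in \cite{Jon23} finds the parameters by a random search. It then solves a transcendental equation and a system of five nonlinear equations numerically, and reads the required inequalities from graphs. As \cite[Remark~3]{Jon23} points out, these steps are not proved rigorously.

We replace them by two continuity arguments, each in one variable. First we tune the parameters until a low and a high barrier tie as the best barrier for large initial states. The tie forces a region in which waiting improves on the low barrier. We then slide the left endpoint of a waiting interval until smooth fit holds at a right endpoint. The inequalities needed for verification, and the loss of smoothness at $\theta$, come out of the construction. No threshold has to be computed.

Section~\ref{sec:problem} states the theorem and discusses earlier work. Section~\ref{sec:ver} contains the verification argument. The two continuity arguments are in Sections~\ref{sec:barrier} and~\ref{sec:band}, and Section~\ref{sec:final} adds some comments.

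\section{Problem formulation and statement of results}\label{sec:problem}

\subsection{Problem formulation}
Let $W$ be a Brownian motion with respect to a filtration satisfying the usual conditions. A policy is a right-continuous, non-decreasing, adapted process $\xi$ with $\xi_{0-}=0$, and $\bA$ denotes the set of policies. Given $X_{0-}=x\ge0$, the reflection term in \eqref{eq:X} is
\[
\dL_t=\sup_{s\le t}\,(\xi_s-x-\mu s-\sigma W_s)^+ .
\]
Thus $X_t=(X_{t-}-\Delta\xi_t)^+$, and $\dL$ grows only when $X_t=0$. Writing $\xi^c$ for the continuous part of $\xi$, we put
\[
\int_{[0,T]}e^{-rt}g(X_t)\circ d\xi_t:=\int_0^Te^{-rt}g(X_t)\,d\xi^c_t+\sum_{0\le t\le T}e^{-rt}\int_{X_t}^{X_{t-}}g(y)\,dy .
\]
The value of a policy and the value function are
\[
V_\xi(x)=\E_x\int_{[0,\infty)}e^{-rt}\eta(X_t)\circ d\xi_t,\qquad V(x)=\sup_{\xi\in\bA}V_\xi(x).
\]

For $a>0$, the \emph{barrier policy} $\xi^{(a)}$ removes $(x-a)^+$ at once and then reflects $X$ downwards at $a$; see \cite[Chapter~2]{Har85} for the construction of two-sided reflection. Its action region is $[a,\infty)$.

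For $0<b<\theta<\lambda$, the \emph{band policy} with action region $[b,\theta]\cup[\lambda,\infty)$ equals $\xi^{(b)}$ if $x\le\theta$. If $x>\theta$, it follows $\xi^{(\lambda)}$ until $X$ reaches $\theta$. It then switches to $\xi^{(b)}$, beginning with a jump from $\theta$ to $b$.

\subsection{Prior results}
The problem is due to Zeitouni \cite{Zei04}. She and Ferrari \cite{Fer19} give conditions under which a barrier policy is optimal. The theorem below and the form of the candidate value function come from \cite{Jon23}. That paper attributes the guess of a merely $C^1$ fit at $\theta$ to the manuscript \cite{LLS03}, which we know only through \cite{Jon23}. We are not aware of another proof of the theorem.

Several of our tools are standard. This is true of the verification lemma, and of the reduction of the best barrier problem to one variable, for which see Alvarez \cite{Alv00}. Building bands upwards from the best barrier is a familiar method in dividend problems \cite{Sch08}. The closest construction to ours is that of Junca, Moreno-Franco and P\'erez \cite[Section~4.2]{JMP23}, who treat Brownian motion \emph{absorbed} at $0$ with a general smooth positive yield. They too move the left endpoint of a waiting interval until a second contact point appears, and Lemma~\ref{lem:band} is a short version of this idea. For unit yield and no reflection, Saarinen \cite[Theorem~3.3]{Saa26} characterizes when a barrier is optimal. Our Lemma~\ref{lem:tie}(c) says that the analogue of his condition (D2) fails.

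These general results do not supply parameters for which \eqref{eq:X}--\eqref{eq:eta} has an optimal band policy. That is the purpose of the tie in Lemma~\ref{lem:tie}. None of the results just mentioned is used in our proof.

\subsection{The main result}
We prove \cite[Theorem~1]{Jon23} in the following form.

\begin{theorem}\label{thm}
Let $\eta$ be given by \eqref{eq:eta} and let $\sigma=\sqrt2$. For some $\mu\in(0,2/5)$, with $r=1/25-\mu^2/4$, there are constants $1<b<\theta<\lambda$ with the following properties.
\begin{itemize}
\item[(i)] $V_{\xi^{(b)}}(x)\ge V_{\xi^{(a)}}(x)$ for all $a>0$ and all $x\ge0$.
\item[(ii)] The band policy with action region $\cA=[b,\theta]\cup[\lambda,\infty)$ is optimal for every $x\ge0$. Conversely, under any optimal policy, almost surely $X$ spends zero time in $\cA$ and no control is exerted in $(0,\infty)\setminus\cA$.
\item[(iii)] $V$ is $C^1$ on $[0,\infty)$ and $C^2$ on $[0,\theta)\cup(\theta,\infty)$, but $V''(\theta+)>V''(\theta-)$.
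\end{itemize}
\end{theorem}

\section{The verification theorem}\label{sec:ver}

As in \cite{Jon23}, we write
\[
\bL v=\tfrac12\sigma^2v''+\mu v'-rv,\qquad \bM v=\eta-v'.
\]

\begin{lemma}\label{lem:ver}
Let $v\colon[0,\infty)\to[0,\infty)$ have a bounded Lipschitz derivative with $v'(0)=0$. Suppose that $v$ is $C^2$ outside a finite set, on which no condition on $\bL v$ is imposed.
\begin{itemize}
\item[(a)] If $\bL v\le0$ and $\bM v\le0$, then every $\xi\in\bA$ satisfies
\[
V_\xi(x)+\E_x\int_0^\infty e^{-rt}|\bL v(X_t)|\,dt+\E_x\int_{[0,\infty)}e^{-rt}|\bM v(X_t)|\circ d\xi_t\le v(x).
\]
\item[(b)] Let $\xi$ be a barrier or band policy with action region $\cA$. If $\bM v=0$ on $\cA$ and $\bL v=0$ off $\cA$, then $V_\xi=v$.
\end{itemize}
\end{lemma}

\begin{proof}
It\^o's formula for semimartingales holds for every function with an absolutely continuous derivative \cite[Chapter~IV, Theorem~71]{Pro05}. By the occupation times formula, $X$ spends zero time in any finite set. The integral against the continuous part of $\dL$ vanishes because $v'(0)=0$. Hence
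\begin{multline}\label{eq:ito}
e^{-rT}v(X_T)+\int_{[0,T]}e^{-rt}\eta(X_t)\circ d\xi_t
=v(x)+\sigma\int_0^Te^{-rt}v'(X_{t-})\,dW_t\\
+\int_0^Te^{-rt}\bL v(X_t)\,dt+\int_{[0,T]}e^{-rt}\bM v(X_t)\circ d\xi_t .
\end{multline}
The stochastic integral has mean zero. For (a), move the last two terms to the left, drop $e^{-rT}v(X_T)\ge0$, take expectations and let $T\to\infty$. In (b), control is exerted only in $\cA$, and $X$ avoids the interior of $\cA$. So the last two terms vanish. Since $X$ is bounded, taking expectations and letting $T\to\infty$ gives $V_\xi=v$.
\end{proof}

\section{Finding the parameters and the best barrier policy}\label{sec:barrier}

From now on
\[
\sigma=\sqrt2,\qquad r=\frac1{25}-\frac{\mu^2}4,\qquad 0\le\mu<\frac25,
\]
so that the characteristic roots of $\bL$ are $-\mu/2\pm1/5$. Put
\[
\phi(x)=\frac{e^{-\mu x/2}}r\Bigl(\cosh\frac x5+\frac{5\mu}2\sinh\frac x5\Bigr).
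\]
Then $\bL\phi=0$ and
\[
\phi'(x)=5e^{-\mu x/2}\sinh\frac x5,\qquad
\phi''(x)=e^{-\mu x/2}\Bigl(\cosh\frac x5-\frac{5\mu}2\sinh\frac x5\Bigr).
\]
In particular $\phi'(0)=0$, $\phi''(0)=1$, and $\phi,\phi',\phi''$ are positive on $(0,\infty)$. Define
\[
N(x)=\int_0^x\eta(y)\,dy,\qquad h=\frac{\eta}{\phi'},\qquad K=h\phi-N .
\]
Lemma~\ref{lem:ver}(b) gives
\begin{equation}\label{eq:barrier}
V_{\xi^{(a)}}(x)=\begin{cases}h(a)\phi(x),&x\le a,\\ N(x)+K(a),&x\ge a.\end{cases}
\end{equation}
So $K$ ranks the barriers that lie below the initial state. All thresholds $a\le1$ have the same value $N$, and we may restrict attention to $[1,\infty)$, taking derivatives at $1$ from the right. Explicitly,
\begin{equation}\label{eq:K}
rK(x)=\Bigl(\frac\mu2+\frac15\coth\frac x5\Bigr)\eta(x)-rN(x).
\end{equation}

On $[1,\infty)$, let $f=\bL N=\eta'+\mu\eta-rN$. From $\phi''=r\phi-\mu\phi'$ we get
\begin{equation}\label{eq:Kprime}
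K'=h'\phi=\frac{\phi}{\phi'}\,(f-rK).
\end{equation}
Moreover,
\begin{equation}\label{eq:p}
x^3f'(x)=p(x):=\mu x-2-rx^2(x-1).
\end{equation}
The cubic $p$ is strictly concave on $[1,\infty)$. It is negative on $[1,5]$ because $\mu<2/5$.

\begin{lemma}\label{lem:tie}
There are $\mu\in(0,2/5)$ and $b\in(1,5)$ such that, with $F:=f-rK(b)$,
\begin{itemize}
\item[(a)] $F(b)=0$, $K'>0$ on $[1,b)$, and $K<K(b)$ on $(b,5]$;
\item[(b)] $K\le K(b)$ on $[5,\infty)$;
\item[(c)] $F(y)>0$ for some $y>5$.
\end{itemize}
\end{lemma}

\begin{proof}
For any $\mu\in[0,2/5)$, let $b$ maximize $K$ over $[1,5]$. We have $f(1)-rK(1)=1$. Since $e<3$ gives $\coth1>5/4$, we also have
\[
f(5)-rK(5)=\frac1{25}+\frac45\Bigl(\frac\mu2-\frac{\coth1}5\Bigr)<\frac{5-4\coth1}{25}<0 .
\]
By \eqref{eq:Kprime}, $K'(1)>0>K'(5)$. So $b$ is an interior maximum and $F(b)=0$. By \eqref{eq:p}, $F>0$ on $[1,b)$ and $F<0$ on $(b,5]$. On $[1,b)$ we get $f-rK\ge F>0$, that is, $K'>0$. Solving \eqref{eq:Kprime} with the integrating factor $e^{\mu x}\phi'$, whose derivative is $re^{\mu x}\phi$, yields
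\begin{equation}\label{eq:int}
e^{\mu x}\phi'(x)\bigl(K(x)-K(b)\bigr)=\int_b^xe^{\mu s}\phi(s)F(s)\,ds .
\end{equation}
Hence $K<K(b)$ on $(b,5]$, and (a) holds for every $\mu$.

To choose $\mu$, consider
\[
D(\mu)=\max_{[5,\infty)}rK-\max_{[1,5]}rK .
\]
By \eqref{eq:K}, $rK(x)\to-\infty$ as $x\to\infty$, uniformly for $\mu$ in compact subsets of $[0,2/5)$. So $D$ is well defined and continuous on $[0,2/5)$.

If $\mu=0$, then $p<0$ on $[1,\infty)$. Thus $F<0$ on $(b,\infty)$, and \eqref{eq:int} gives $D(0)<0$. As $\mu\uparrow2/5$ we have $r\to0$, and $rK$ converges locally uniformly on $[1,\infty)$ to
\[
k(x)=\frac25\cdot\frac{1-1/x}{1-e^{-2x/5}} .
\]
Since $e>5/2$, we have $e^{2x/5}\ge e\cdot2x/5>x$. So $k<2/5$ everywhere, while $k(x)\to2/5$ as $x\to\infty$. Some value of $k$ on $(5,\infty)$ therefore exceeds $\max_{[1,5]}k$, and $D(\mu)>0$ for $\mu$ close to $2/5$.

Take $\mu\in(0,2/5)$ with $D(\mu)=0$. Then (b) holds, and $K(\bar b)=K(b)$ for some $\bar b>5$. The integral in \eqref{eq:int} vanishes at $x=\bar b$. As $F<0$ on $(b,5]$, this forces (c).
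\end{proof}

Fix $\mu$, $b$ and $F$ as in Lemma~\ref{lem:tie}.

\begin{proof}[Proof of Theorem~\ref{thm}\textup{(i)}]
Given $x\ge0$, the function $\rho(s)=\phi(s\wedge x)/\phi(s)$ is positive and non-increasing. By \eqref{eq:barrier} and \eqref{eq:Kprime}, for $a\ge1$,
\[
V_{\xi^{(a)}}(x)-V_{\xi^{(b)}}(x)=\int_b^aK'(s)\rho(s)\,ds .
\]
For $a<b$ this is negative by Lemma~\ref{lem:tie}(a). For $a>b$, integration by parts turns it into
\begin{equation}\label{eq:parts}
\bigl(K(a)-K(b)\bigr)\rho(a)+\int_b^a\bigl(K(s)-K(b)\bigr)|\rho'(s)|\,ds,
\end{equation}
which is at most $0$ because $K\le K(b)$.
\end{proof}

When $x=0$ we have $\rho'<0$, so \eqref{eq:parts} is strictly negative by Lemma~\ref{lem:tie}(a). Since $V_{\xi^{(a)}}(0)=h(a)\phi(0)$, we have also shown that
\begin{equation}\label{eq:h}
h(a)<h(b)\quad\text{for all }a>0,\ a\ne b .
\end{equation}

\section{Completing the proof of Theorem~\ref{thm}}\label{sec:band}

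Above $b$ we have $V_{\xi^{(b)}}=N+K(b)$, so $\bL V_{\xi^{(b)}}=F$, which is positive somewhere. The next lemma provides a correction $u$ that cancels $F$ on a suitable interval.

\begin{lemma}\label{lem:band}
There are $\lambda>\theta>b$ and a solution $u$ of $\bL u=-F$ on $[\theta,\infty)$ such that
\begin{itemize}
\item[(a)] $u(\theta)=u'(\theta)=0$, $u'>0$ on $(\theta,\lambda)$, and $u'(\lambda)=u''(\lambda)=0$;
\item[(b)] $F<0$ on $(b,\theta]$, and $F$ is strictly decreasing on $[\lambda,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tie}(c), the concave function $p$ in \eqref{eq:p} is positive somewhere. So there are $5<\alpha<\beta$ with $F'>0$ on $(\alpha,\beta)$ and $F'<0$ off $[\alpha,\beta]$. Now $F(b)=0$, $F(y)>0$, and $F(x)\to-\infty$ as $x\to\infty$. Hence $F$ has zeros $z_1\in(\alpha,\beta)$ and $z_2>\beta$ with
\[
F<0\ \text{ on }(b,z_1),\qquad F>0\ \text{ on }(z_1,z_2).
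\]

For $t\in[b,z_1]$, let $u_t$ solve $\bL u_t=-F$ on $[t,\infty)$ with $u_t(t)=u_t'(t)=0$. Variation of constants gives $u_t(x)=-\int_t^x\phi'(x-s)F(s)\,ds$, and so
\begin{equation}\label{eq:u}
u_t'(x)=-\int_t^x\phi''(x-s)F(s)\,ds .
\end{equation}
Consider the continuous function
\[
m(t)=\min_{z_1\le x\le z_2}u_t'(x).
\]
Since $\phi''>0$, \eqref{eq:u} shows that $m(z_1)<0$. By uniqueness for the initial value problem, $u_b=h(b)\phi-N-K(b)$. Thus $u_b'=(h(b)-h)\phi'$, and $m(b)>0$ by \eqref{eq:h}. Choose $\theta\in(b,z_1)$ with $m(\theta)=0$, and put $u=u_\theta$.

By \eqref{eq:u}, $u'>0$ on $(\theta,z_1]$. Let $\lambda$ be the first zero of $u'$ in $(z_1,z_2]$. Then $u(\lambda)>0$ and $u''(\lambda)\le0$, so
\begin{equation}\label{eq:lambda}
F(\lambda)=ru(\lambda)-u''(\lambda)>0 .
\end{equation}
Therefore $\lambda\ne z_2$, and $\lambda$ is an interior minimum of $u'$ on $[z_1,z_2]$. It follows that $u''(\lambda)=0$ and $u'''(\lambda)\ge0$, which proves (a). Differentiating $\bL u=-F$ gives $F'(\lambda)=-u'''(\lambda)\le0$. As $\lambda>\alpha$, this means that $\lambda\ge\beta$. Together with $\theta<z_1$, this proves (b).
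\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}\textup{(ii)} and \textup{(iii)}]
Define
\[
v(x)=\begin{cases}V_{\xi^{(b)}}(x),&x\le\theta,\\ V_{\xi^{(b)}}(x)+u(x\wedge\lambda),&x\ge\theta.\end{cases}
\]
By \eqref{eq:barrier} and Lemma~\ref{lem:band}(a), $v$ is non-negative, $v'$ is bounded and Lipschitz, $v'(0)=0$, and $v$ is $C^2$ off $\{b,\theta,\lambda\}$. Since \eqref{eq:lambda} reads $F(\lambda)=ru(\lambda)$, we obtain the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
&(0,b)&(b,\theta)&(\theta,\lambda)&(\lambda,\infty)\\ \hline
\bL v&0&F&0&F-F(\lambda)\\
\bM v&(h-h(b))\phi'&0&-u'&0
\end{array}
\]
The four entries other than $0$ are strictly negative, by \eqref{eq:h} and Lemma~\ref{lem:band}.

Lemma~\ref{lem:ver}(a) gives $V\le v$, and Lemma~\ref{lem:ver}(b) shows that the band policy with action region $[b,\theta]\cup[\lambda,\infty)$ has value $v$. So this policy is optimal and $V=v$. For any optimal policy, both expectations displayed in Lemma~\ref{lem:ver}(a) must vanish. In view of the strict signs in the table, this is the converse statement in (ii).

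Finally, $v''=\bL v+rv-\mu v'$ off $\{b,\theta,\lambda\}$, so $v''$ has the same jumps as $\bL v$. By the table, there is no jump at $\lambda$, and none at $b$ since $F(b)=0$. At $\theta$,
\[
V''(\theta+)-V''(\theta-)=-F(\theta)>0 .
\]
This proves (iii).
\end{proof}

\begin{remark}
The tie is needed only to find the parameters. Let $\mu_0$ be the smallest zero of $D$, and take $y$ as in Lemma~\ref{lem:tie}(c) for $\mu=\mu_0$. For $\mu$ slightly below $\mu_0$ we have $D(\mu)<0$, while $f(y)>\max_{[1,5]}rK$ persists by continuity. Thus Lemma~\ref{lem:tie}, and with it Theorem~\ref{thm}, holds for a whole interval of values of $\mu$. For these values \eqref{eq:parts} is strictly negative, so $b$ is the only best barrier for each initial state.
\end{remark}

\begin{remark}
Our parameters differ from those of the numerical example in \cite{Jon23}. We make no claim about that particular example.
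\end{remark}

\section{Final remarks on the optimal policy}\label{sec:final}

The function $f$ has a direct meaning. Extend it by $0$ to $[0,1)$ and take $v=N$ in \eqref{eq:ito}. For every barrier or band policy we get
\[
V_\xi(x)=N(x)+\E_x\int_0^\infty e^{-rt}f(X_t)\,dt .
\]
In effect, the controller collects a running reward $f$ and may move down for free, but cannot move up. For our parameters $f$ has two peaks, at $1$ and at $\beta$, with a valley between them. The band policy holds the process near the peak at $\beta$ until it has slipped as far as $\theta$, and then gives that peak up for good. This agrees with the reading of the policy in \cite{Jon23} as a switch between two modes of operation.

\end{document}
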